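# Matrix Cayley Distributions on $SO(n)$ and Their Kullback–Leibler Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with rotation-valued latent variables calls for a differentiable sampler, a density, and a Kullback–Leibler (KL) term. For Bayesian sheaf neural networks, Gillespie et al. obtained the first two for a family on $SO(n)$ with one scalar concentration parameter, and the third for $n=2,3$ with a uniform prior. We extend their density theorem to a reparameterizable family with a full concentration matrix and a separate tail exponent. When the tail exponent is zero, which is the case containing their family, we compute the KL divergence between any two members in every dimension. It consists of a log-determinant and one integral of an explicit algebraic function over $[0,1]$. The proof rests on a formula for the Haar average of a ratio of determinants with two arbitrary matrix arguments.

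**Keywords:** Cayley transform, Möbius transformation, Haar measure, Kullback–Leibler divergence, variational inference.

## 1 Introduction

Rotations occur as latent variables throughout geometric deep learning. In the Bayesian sheaf neural networks of Gillespie, Bou Hamdan, Schizas, Boothe and Maroulas [1], each incident node-edge pair of a graph carries a random restriction map, which may be required to lie in $SO(n)$. Training maximizes an evidence lower bound. One must therefore differentiate through samples of these rotations and evaluate their KL divergence from a prior.

For this purpose, [1] introduces the Cayley distributions $\mathcal C_n(M,\kappa)$, where $M\in SO(n)$ and $0\le\kappa<1$. Theorem 1 of that paper gives their density with respect to normalized Haar measure:

$$(1-\kappa^2)^{n(n-1)/2}\det(PM^\top-\kappa I)^{1-n}.\tag{1}$$

These distributions have the same concentration in every plane of rotation, and they always have Cauchy tails in Cayley coordinates. Their divergence from the uniform distribution is computed in [1] for $n=2,3$ and estimated by Monte Carlo for $n\ge4$.

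**This paper makes three contributions.**

1. We extend (1) to a **family with a matrix concentration parameter and a tail exponent** $s$, retaining an explicit density and a smooth sampler (Theorem 1). The theorem also gives the density after any finite composition of the sampling maps of [1].
2. For $s=0$, we obtain the **exact KL divergence between any two members, for every $n$** (Theorem 2). This is the principal result. It permits anisotropic posteriors and nonuniform priors. For (1) with a uniform prior, it reduces to an elementary expression.
3. We derive **log-determinant bounds with optimal constants**, determine exactly when this divergence is symmetric, and transfer the formula to Stiefel manifolds. For $s\ne0$, we compute the divergence under scalar concentration about a common center.

### 1.1 Related Work

Two special cases of our density, besides (1), are known. The density proportional to $\det(I+M^\top P)^s$ is the model of León, Massé and Rivest [2]. Its normalizing constant and the column-by-column factorization used below can be found in Neretin [3]. The case $s=0$ is a Poisson kernel in the sense of Hua [4]. Its orthogonal version appears in scattering theory; see Béri [5] and [6, Eq. (A21)]. Theorem 1 joins these families by a short invariance argument, and we claim no novelty for either special case.

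The closest work on divergences concerns spheres. Kato and McCullagh [7] studied the spherical Cauchy family through Möbius transformations. Sablica and Hornik [8] computed its pairwise KL divergence in all dimensions. That family is the one-column case of Corollary 3 below. Reducing a pairwise divergence to a divergence from a fixed law by Möbius invariance is an idea we take from [8] and Nielsen and Okamura [9]. Divergences between univariate Cauchy laws and between central multivariate Cauchy laws were computed in [10, 11]; these are related to our cases $n=2,3$. On a sphere, the invariance reduction leaves an integral over one angle. On $SO(n)$ it leaves an integral of dimension $n(n-1)/2$, whose integrand is generally not a function of the eigenvalues of the rotation.

We evaluate that integral by averaging $\det(I+UH)/\det(I+UD)$ over $U\in SO(n)$. For scalar $H$ and $D$, this average is a case of the known ratios theorems [12, 13]. Wei and Khoruzhenko [14] developed colour-flavour transformations for the orthogonal group and applied them to moments of determinants with a matrix argument. To our knowledge, the two-matrix formula in Proposition 2 and the resulting Theorem 2 are new.

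### 1.2 Overview

Section 2 collects the standard tools. Section 3 defines the distributions and states the results, and Section 4 describes what remains open. The proofs are in Appendices A–C.

## 2 Preliminaries

Throughout, $n\ge2$. Densities on $SO(n)$ refer to the Haar probability measure $U_{SO(n)}$. The letter $U$ denotes a uniform random rotation, and $\theta$ denotes an independent uniform random point of $S^{n-1}$. We write $\operatorname{adj}H$ for the adjugate of a matrix $H$.

### 2.1 Cayley Transform and Base Distributions

The Cayley transform of a skew-symmetric matrix $S$ is $C(S)=(I-S)^{-1}(I+S)$. Its inverse, defined almost everywhere on $SO(n)$, is $C^{-1}(P)=I-2(I+P)^{-1}$. The distribution $\mathcal C_n(M,\kappa)$ is the image of $U_{SO(n)}$ under

$$X\longmapsto C\Big(\frac{1-\kappa}{1+\kappa}C^{-1}(X)\Big)M=(X+\kappa I)(I+\kappa X)^{-1}M.\tag{2}$$

We use the right-hand side to define this map on all of $SO(n)$.

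For $s>-1/2$, put

$$c_n(s)=2^{ns}\prod_{k=1}^{n-1}\frac{\Gamma(k)\,\Gamma(s+k/2)}{\Gamma(k/2)\,\Gamma(s+k)}.$$

**Lemma 1** (cf. [2, 3]). The function $\det(I+P)^s/c_n(s)$ is a probability density on $SO(n)$. A random rotation $X_s$ with this density can be written as a function of $s$ and of noise whose law does not depend on $s$, and this function is almost surely smooth in $s$. Each off-diagonal entry of $C^{-1}(X_s)$ has density proportional to $(1+x^2)^{-1-s}$.

### 2.2 Möbius Transformations

Let $\mathbb B_n$ be the set of real $n\times n$ matrices of operator norm less than one. Let $G=SO_0(n,n)$ be the identity component of $\{g:g^\top Jg=J\}$, where $J=\operatorname{diag}(-I,I)$. For $g=\begin{pmatrix}a&b\\c&d\end{pmatrix}\in G$ and $Z,W\in\overline{\mathbb B}_n$, define

$$g\cdot Z=(aZ+b)(cZ+d)^{-1},\qquad j(g,Z)=\det(cZ+d),$$

$$\Delta(Z,W)=\det(I-Z^\top W),\qquad \delta(Z)=\Delta(Z,Z)^{1/2}.$$

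For $A\in\mathbb B_n$, let $L_A=(I-AA^\top)^{1/2}$ and $R_A=(I-A^\top A)^{1/2}$, and set

$$g_A=\begin{pmatrix}L_A^{-1}&L_A^{-1}A\\R_A^{-1}A^\top&R_A^{-1}\end{pmatrix},\qquad T_A(Z)=g_A\cdot Z=L_A^{-1}(Z+A)(I+A^\top Z)^{-1}R_A.$$

The identity $L_AA=AR_A$ gives $g_A^\top Jg_A=J$ and $g_A^{-1}=g_{-A}$. The path $t\mapsto g_{tA}$ then shows that $g_A\in G$. We also have

$$T_A(0)=A,\qquad T_A(-Z)=-T_{-A}(Z),\qquad j(g_A,Z)=\frac{\det(I+A^\top Z)}{\delta(A)}.\tag{3}$$

**Lemma 2.** The group $G$ acts on $\overline{\mathbb B}_n$, preserving $\mathbb B_n$ and each component of $O(n)$, and $j>0$. An element fixing $0$ acts by $Z\mapsto aZd^\top$ with $a,d\in SO(n)$. Moreover,

$$\Delta(Z,W)=j(g,Z)\,j(g,W)\,\Delta(g\cdot Z,g\cdot W).\tag{4}$$

If a random rotation $Y$ has density $f$, then the density $\tilde f$ of $g\cdot Y$ satisfies

$$\tilde f(g\cdot P)=f(P)\,j(g,P)^{n-1}.\tag{5}$$

Both lemmas are essentially known. Appendix A includes proofs for completeness.

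### 2.3 Divergences and Spherical Averages

For densities $f,f'$, the KL divergence is $\mathrm{KL}(f\|f')=\int f\log(f/f')$. It does not change when the same diffeomorphism is applied to both distributions.

For an invertible $n\times n$ matrix $F$, computing the volume of $\{x:|Fx|\le1\}$ in polar coordinates gives

$$\mathbb E\,|F\theta|^{-n}=|\det F|^{-1}.\tag{6}$$

This is the normalization of the angular central Gaussian distributions [15], whose densities on $S^{n-1}$ are proportional to $|Fx|^{-n}$.

We also use the classical Poisson integral formula. If $w$ is uniform on $S^{n-1}$, $|x|<1$, and $h$ is an affine function, then

$$\mathbb E\,\frac{h(w)}{|w-x|^n}=\frac{h(x)}{1-|x|^2}.\tag{7}$$

## 3 Matrix Cayley Distributions

### 3.1 Definition and Density

**Definition 1.** Let $A\in\mathbb B_n$, $M\in SO(n)$ and $s>-1/2$. The *matrix Cayley distribution* $\mathrm{MC}_n(A,M,s)$ is the law of

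$$Y=T_A\big(X_s\,T_A(M)\big).$$

**Remark 1.** By Lemma 1, $Y$ is almost surely a smooth function of $(A,M,s)$ for fixed noise, so the family is reparameterizable. When $A=\kappa M$, we have $T_A(M)=M$, and $Y$ is the image of $X_s$ under (2). In Cayley coordinates, $\kappa$ then sets the scale and $s$ sets the decay of the tails.

**Theorem 1.** The distribution $\mathrm{MC}_n(A,M,s)$ has density

$$f(P;A,M,s)=\frac{\det(I-A^\top A)^{s+(n-1)/2}}{c_n(s)\det(I+A^\top M)^s}\cdot\frac{\det(I+M^\top P)^s}{\det(I-A^\top P)^{n-1+s}}.\tag{8}$$

If $Y\sim\mathrm{MC}_n(A,M,s)$ and $g\in G$, then $g\cdot Y\sim\mathrm{MC}_n\big(g\cdot A,\,-(g\cdot(-M)),\,s\big)$.

The proof is given in Appendix A.

At $A=0$, formula (8) is the density of [2]. At $s=0$, it does not depend on $M$. We then denote the distribution by $\mathrm{MC}_n(A)$; it is the law of $T_A(U)$. Since $\det(I-\kappa M^\top P)=\det(PM^\top-\kappa I)$, the choice $A=\kappa M$, $s=0$ recovers (1).

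The maps (2) belong to the action of $G$, so Theorem 1 applies to arbitrary compositions of them. The next result shows that the full matrix parameter is exactly what closure under these maps requires.

**Proposition 1.** Let $n\ge3$. The maps (2) and their inverses generate every transformation $P\mapsto g\cdot P$ with $g\in G$. For each $s$, the distributions $\mathrm{MC}_n(A,M,s)$ therefore form the smallest family that contains the law of $X_s$ and is closed under these maps and their inverses.

This is also proved in Appendix A.

### 3.2 The KL Divergence

**Theorem 2.** Let $n\ge2$ and $A,B\in\mathbb B_n$, and put

$$D=T_{-B}(A)=(I-BB^\top)^{-1/2}(A-B)(I-B^\top A)^{-1}(I-B^\top B)^{1/2}.$$

Then

$$\mathrm{KL}\big(\mathrm{MC}_n(A)\,\|\,\mathrm{MC}_n(B)\big)=-\frac{n-1}{2}\left[\log\det(I-D^\top D)+\int_0^1\left(\frac{1-z\det D}{\sqrt{\det(I-zD^\top D)}}-1\right)(1-z)^{\frac n2-1}\,\frac{dz}{z}\right].\tag{9}$$

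The integrand is bounded on $(0,1)$. Once $\det D$ and the singular values of $D$ are known, each evaluation of it takes $O(n)$ operations. The uniform prior corresponds to $B=0$ and $D=A$.

The key step is the following identity, in which $H$ and $D$ need not commute.

**Proposition 2.** For every $D\in\mathbb B_n$ and every real $n\times n$ matrix $H$,

$$\mathbb E\,\frac{\det(I+UH)}{\det(I+UD)}=\mathbb E\,\frac{1-\langle H\theta,D\theta\rangle+\det H-\theta^\top(\operatorname{adj}H)D\theta}{1-|D\theta|^2}.\tag{10}$$

Appendix B proves Proposition 2 and deduces Theorem 2.

The divergence can also be bounded without any integration. Define

$$\ell(A,B)=\frac{n-1}{2}\log\frac{\det(I-A^\top B)^2}{\det(I-A^\top A)\det(I-B^\top B)},$$

and abbreviate the left-hand side of (9) to $K(A,B)$.

**Corollary 1.** Let $A,B\in\mathbb B_n$.

(a) We have
$$\Big(1-\frac2n\Big)\ell(A,B)\le K(A,B)\le\ell(A,B).$$
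Both constants are optimal for every $n$. In particular, $A\mapsto\mathrm{MC}_n(A)$ is injective when $n\ge3$.

(b) If $n$ is even, then $K(A,B)=K(B,A)$. If $n$ is odd, then $K(A,B)-K(B,A)$ has the sign of $\det(A-B)$, and vanishes exactly when that determinant does.

The proof is in Appendix C.

**Remark 2.** For $n\ge3$, members of the enlarged family can be arbitrarily far from every distribution of [1]. Take $B=\operatorname{diag}(b,0,\dots,0)$ with $0<b<1$. Then $\Delta(\kappa M,B)\ge1-\kappa$ and $\delta(\kappa M)\le2(1-\kappa)$. Corollary 1 gives

$$\inf_{M,\kappa}\mathrm{KL}\big(\mathcal C_n(M,\kappa)\,\|\,\mathrm{MC}_n(B)\big)\ge\frac{(n-1)(n-2)}{n}\log\frac1{2\sqrt{1-b^2}},$$

which tends to infinity as $b\to1$.

**Remark 3.** In the network of [1], the sheaf learner may output an unconstrained matrix $H$ for each incident pair and use $\mathrm{MC}_n(A)$ with $A=H(I+H^\top H)^{-1/2}$. For a product prior with factors $\mathrm{MC}_n(B)$, the KL term of the evidence lower bound is a sum of expressions (9). It requires no sampling in any stalk dimension.

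### 3.3 Special Cases

The statements in this subsection are proved in Appendix C.

**Case 1: Scalar concentration.** For the original Cayley distributions and a uniform prior, the divergence is elementary.

**Corollary 2.** For every $n\ge2$,

$$\mathrm{KL}\big(\mathcal C_n(M,\kappa)\,\|\,U_{SO(n)}\big)=-\frac{(n-1)^2}{2}\log(1-\kappa^2)+(n-1)\int_0^\kappa\frac{u^{n-1}}{1-u^2}\,du.$$

The integral equals $-\frac12\log(1-\kappa^2)-\sum_{k=1}^{m-1}\frac{\kappa^{2k}}{2k}$ when $n=2m$. It equals $\operatorname{artanh}\kappa-\sum_{k=1}^{m}\frac{\kappa^{2k-1}}{2k-1}$ when $n=2m+1$.

For $n=2,3$, this agrees with Proposition 3 of [1]. For $n=4$, the divergence is $-6\log(1-\kappa^2)-\frac32\kappa^2$. Corollary 2, unlike Theorem 2, involves only the eigenvalues of $U$, so it can also be obtained from Weyl's integration formula.

**Case 2: Dimension three.** Proposition 2 of [1] relates $\mathcal C_3(M,\kappa)$ to certain angular central Gaussian distributions. The matrix parameter yields all of them.

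**Proposition 3.** The distributions $\mathrm{MC}_3(A)$ are exactly the images of the angular central Gaussian distributions on $S^3$ under the double cover $S^3\to SO(3)$.

**Case 3: Stiefel manifolds.** For $1\le p<n$, let $V_{n,p}$ be the set of $n\times p$ matrices with orthonormal columns.

**Corollary 3.** For an $n\times p$ matrix $A$ of norm less than one,

$$Q\longmapsto\det(I_p-A^\top A)^{(n-1)/2}\det(I_p-A^\top Q)^{1-n}$$

is a density with respect to the uniform probability measure on $V_{n,p}$. The KL divergence between two such densities is given by (9), after padding both parameters with $n-p$ zero columns.

For $p=1$ and $A=2\phi/(1+|\phi|^2)$ with $|\phi|<1$, this density is $\big((1-|\phi|^2)/|Q-\phi|^2\big)^{n-1}$, the spherical Cauchy density of [7, 8].

**Case 4: Arbitrary tails with scalar concentration.** Write $n=2m+\varepsilon$ with $\varepsilon\in\{0,1\}$. Let $p_0,p_1,\dots$ be the orthonormal Jacobi polynomials for the weight $\omega(x)=(1-x)^{\varepsilon-1/2}(1+x)^{s-1/2}$ on $(-1,1)$. Put

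$$\Psi_s(r)=\varepsilon\log(1+r)+\int_{-1}^1\log(1+2rx+r^2)\sum_{k=0}^{m-1}p_k(x)^2\,\omega(x)\,dx.$$

**Proposition 4.** Let $s,t>-1/2$ and $\kappa,\lambda\in(-1,1)$, and set $r=(\kappa-\lambda)/(1-\kappa\lambda)$. Then

$$\begin{aligned}\mathrm{KL}\big(\mathrm{MC}_n(\kappa M,M,s)\,\|\,\mathrm{MC}_n(\lambda M,M,t)\big)={}&(s-t)\frac{c_n'(s)}{c_n(s)}+\log\frac{c_n(t)}{c_n(s)}-\frac{n(n-1)}2\log(1-r^2)\\&-nt\log(1+r)+(n-1+t)\Psi_s(r).\end{aligned}$$

The uniform prior is the case $\lambda=t=0$.

## 4 Conclusion and Future Directions

The density formula of [1] extends to a reparameterizable family with matrix concentration and adjustable tails. For $s=0$, the divergence between any two members is given by a single scalar integral in every dimension. It lies between $1-2/n$ and $1$ times an explicit log-determinant.

We have not obtained a comparable formula when $s\ne0$ and the concentration matrix is arbitrary. In that case Theorem 1 supplies the density needed for an unbiased Monte Carlo estimate. A version of Proposition 2 with $X_s$ in place of $U$ would be a natural next step. This paper contains no experiments, and the effect of the larger family on sheaf neural networks remains to be tested.

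## References

[1] P. Gillespie, L. Bou Hamdan, I. Schizas, D. L. Boothe and V. Maroulas. Bayesian sheaf neural networks. arXiv:2410.09590.

[2] C. A. León, J.-C. Massé and L.-P. Rivest. A statistical model for random rotations. *J. Multivariate Anal.* 97 (2006), 412–430.

[3] Yu. A. Neretin. Hua type integrals over unitary groups and over projective limits of unitary groups. *Duke Math. J.* 114 (2002), 239–266.

[4] L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains.* American Mathematical Society, 1963.

[5] B. Béri. Generalization of the Poisson kernel to the superconducting random-matrix ensembles. arXiv:0902.2164.

[6] M. Marciani, H. Schomerus and C. W. J. Beenakker. Effect of a tunnel barrier on the scattering from a Majorana bound state in an Andreev billiard. arXiv:1506.05995.

[7] S. Kato and P. McCullagh. Some properties of a Cauchy family on the sphere derived from the Möbius transformations. *Bernoulli* 26 (2020), 3224–3248.

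[8] L. Sablica and K. Hornik. Spherical Cauchy variational autoencoders: heavy angular tails and exact KL evaluation. arXiv:2506.21278.

[9] F. Nielsen and K. Okamura. On $f$-divergences between Cauchy distributions. arXiv:2101.12459.

[10] F. Chyzak and F. Nielsen. A closed-form formula for the Kullback–Leibler divergence between Cauchy distributions. arXiv:1905.10965.

[11] N. Bouhlel and D. Rousseau. A generic formula and some special cases for the Kullback–Leibler divergence between central multivariate Cauchy distributions. *Entropy* 24 (2022), 838.

[12] D. Bump and A. Gamburd. On the averages of characteristic polynomials from classical groups. arXiv:math-ph/0502043.

[13] A. Huckleberry, A. Püttmann and M. R. Zirnbauer. Haar expectations of ratios of random characteristic polynomials. arXiv:0709.1215.

[14] Y. Wei and B. A. Khoruzhenko. $O(N)$ colour-flavour transformations and characteristic polynomials of real random matrices. arXiv:0901.0746.

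[15] D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74 (1987), 579–589.

[16] B. C. Carlson. *Special Functions of Applied Mathematics.* Academic Press, 1977.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

## Appendix A: Proofs for Sections 2 and 3.1

**Proof of Lemma 1.** We follow the factorization in [3]. For $w=(t,u)\in S^{k-1}$ with $t>-1$ and $u\in\mathbb R^{k-1}$, the matrix

$$\rho(w)=\begin{pmatrix}t&-u^\top\\u&I-uu^\top/(1+t)\end{pmatrix}$$

is a rotation taking $e_1$ to $w$. Almost every $P\in SO(k)$ can be written uniquely as $\rho(w)\operatorname{diag}(1,V)$ with $V\in SO(k-1)$. Under Haar measure, $w$ and $V$ are independent and uniform. The Schur complement of the upper left entry of $I+P$ is $I+V$, so

$$\det(I+P)=(1+t)\det(I+V).\tag{11}$$

For uniform $w$, the variable $(1+t)/2$ has distribution $\mathrm{Beta}(\frac{k-1}2,\frac{k-1}2)$. Hence

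$$\mathbb E(1+t)^s=2^s\,\frac{\Gamma(k-1)\,\Gamma(s+\frac{k-1}2)}{\Gamma(\frac{k-1}2)\,\Gamma(s+k-1)}.$$

Multiplying over $k=2,\dots,n$, and including the factor $2^s$ from $SO(1)$, gives $\mathbb E\det(I+U)^s=c_n(s)$.

By (11), weighting Haar measure by $\det(I+P)^s$ keeps $w$ and $V$ independent. For $k=2,\dots,n$, take independent variables $\beta_k\sim\mathrm{Beta}(s+\frac{k-1}2,\frac{k-1}2)$ and $\xi_k$ uniform on $S^{k-2}$. Set

$$w_k=\big(2\beta_k-1,\ 2\sqrt{\beta_k(1-\beta_k)}\,\xi_k\big),\qquad X^{(1)}=1,\qquad X^{(k)}=\rho(w_k)\operatorname{diag}(1,X^{(k-1)}).$$

By induction, $X_s=X^{(n)}$ has the required density. Generate each $\beta_k$ by applying its quantile function to a uniform variable on $(0,1)$. This is smooth in $s$ by the implicit function theorem.

Finally, the same Schur complement shows that the lower right block of $(I+P)^{-1}$ is $(I+V)^{-1}$. The lower right $2\times2$ block of $C^{-1}(X_s)$ is therefore $C^{-1}(X^{(2)})$. Its off-diagonal entries are $\pm\tan(\alpha/2)$, where the angle $\alpha$ has density proportional to $(1+\cos\alpha)^s$. Substituting $x=\tan(\alpha/2)$ gives a density proportional to $(1+x^2)^{-1-s}$. The other entries have the same law, because conjugation by a permutation matrix preserves the law of $X_s$. ∎

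**Proof of Lemma 2.** Suppose that $\|Z\|\le1$ and $(cZ+d)x=0$. Since $g$ preserves the form $J$,

$$-|(aZ+b)x|^2=|x|^2-|Zx|^2\ge0.$$

Thus $g$ annihilates the vector $(Zx,x)$, and $x=0$. So $cZ+d$ is invertible, and $j>0$ because $G$ is connected. The relation

$$g\begin{pmatrix}Z\\I\end{pmatrix}=\begin{pmatrix}g\cdot Z\\I\end{pmatrix}(cZ+d),$$

together with $g^\top Jg=J$, gives

$$I-Z^\top W=(cZ+d)^\top\big(I-(g\cdot Z)^\top(g\cdot W)\big)(cW+d).\tag{12}$$

Taking $W=Z$ shows that $\overline{\mathbb B}_n$, $\mathbb B_n$ and $O(n)$ are preserved. The preceding relation then shows that we have a group action, and connectedness shows that it preserves each component of $O(n)$. Taking determinants in (12) proves (4).

If $g\cdot0=0$, then $b=0$. The equation $g^\top Jg=J$ now forces $c=0$ and $a,d\in O(n)$. Since $\det d=j(g,0)>0$ and $\det g=1$, both $a$ and $d$ are rotations.

For (5), let $P\in SO(n)$, $Q=g\cdot P$ and $F=cP+d$. Differentiating (12) in $W$ along $SO(n)$ at $Z=W=P$ yields

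$$Q^\top dQ=F^{-\top}(P^\top dP)F^{-1}.$$

Haar volume corresponds to a fixed Lebesgue measure on skew-symmetric matrices under $dP\mapsto P^\top dP$. If $F$ has singular values $\sigma_i$, the map $S\mapsto F^{-\top}SF^{-1}$ on that space has absolute determinant $\prod_{i<k}(\sigma_i\sigma_k)^{-1}=j(g,P)^{1-n}$. The change of variables formula gives (5). ∎

**Proof of Theorem 1.** The right-hand side of (8) can be written as

$$f(P;A,M,s)=\frac1{c_n(s)}\left(\frac{\delta(A)}{\Delta(A,P)}\right)^{n-1}\left(\frac{\Delta(A,A)\,\Delta(-M,P)}{\Delta(A,-M)\,\Delta(A,P)}\right)^s.$$

Apply $g\in G$ to the three points $P$, $A$ and $-M$. By (4), the first quotient in parentheses is multiplied by $j(g,P)$, and the second is unchanged. Consequently,

$$f\big(g\cdot P;\ g\cdot A,\ -(g\cdot(-M)),\ s\big)=f(P;A,M,s)\,j(g,P)^{n-1}.\tag{13}$$

Here $-(g\cdot(-M))\in SO(n)$, because $g$ preserves the components of $O(n)$.

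Let $N=T_A(M)$. By Lemma 1 and invariance of Haar measure, $X_sN$ has density $f(\,\cdot\,;0,N,s)$. By (3), we have $T_A(0)=A$ and $-T_A(-N)=T_{-A}(N)=M$. Comparing (5) and (13) for $g=g_A$ shows that $T_A(X_sN)$ has density (8). The same comparison for general $g$ proves the second assertion. ∎

**Proof of Proposition 1.** For a matrix $H$, let $\mathfrak p(H)=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$. The Lie algebra of $G$ is spanned by these matrices and by the block-diagonal algebra $\mathfrak{so}(n)\oplus\mathfrak{so}(n)$.

The map (2) with $M=I$ is induced by $g_{\kappa I}=\exp\big((\operatorname{artanh}\kappa)\,\mathfrak p(I)\big)$. The map with $\kappa=0$ is induced by $\operatorname{diag}(I,M^\top)$. Let $G'$ be the subgroup generated by these elements. It is generated by one-parameter subgroups, so it is a connected Lie subgroup. Its Lie algebra contains $0\oplus\mathfrak{so}(n)$ and $\mathfrak p(I)$. By conjugation, it contains $\mathfrak p(M)$ for every $M\in SO(n)$.

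For $n\ge3$, rotations span all $n\times n$ matrices. Indeed, writing $E_{ik}$ for the matrix units, the diagonal rotations have $E_{ii}+E_{kk}$ in their span for all $i\ne k$, and hence every $E_{ii}$. Multiplying by signed permutation matrices of determinant one gives every $E_{ik}$.

The Lie algebra of $G'$ therefore contains every $\mathfrak p(H)$. It also contains

$$[\mathfrak p(E_{i1}),\mathfrak p(E_{k1})]=\operatorname{diag}(E_{ik}-E_{ki},0).$$

Hence $G'=G$. By Definition 1 and Theorem 1, the distributions $\mathrm{MC}_n(A,M,s)$ with $s$ fixed form the $G$-orbit of the law of $X_s$. This proves the last assertion. ∎

## Appendix B: Proof of Theorem 2

The denominator in (10) is a spherical average of functions that each depend on the image of a single vector under $U$. We first show that conditioning on this image makes the numerator affine.

**Lemma 3.** For unit vectors $y,w\in\mathbb R^n$ and any real $n\times n$ matrix $H$,

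$$\mathbb E\big[\det(I+UH)\mid Uy=w\big]=1+y^\top Hw+w^\top(\operatorname{adj}H)y+\det H.$$

*Proof.* Choose an orthonormal basis with $e_1=y$, and a rotation $U_0$ with $U_0y=w$. Conditionally, $U=U_0V$, where $V$ is uniform on the stabilizer $\{1\}\times SO(n-1)$ of $e_1$. With $F=HU_0$,

$$\det(I+UH)=\det(I+VF)=\sum_{k=0}^n\operatorname{tr}\big((\wedge^kV)(\wedge^kF)\big).$$

The mean of $\bigoplus_k\wedge^kV$ is the orthogonal projection onto the vectors of the exterior algebra fixed by the stabilizer. The four orthonormal vectors

$$1,\qquad e_1,\qquad e_2\wedge\dots\wedge e_n,\qquad e_1\wedge\dots\wedge e_n$$

are fixed. Any other basis monomial contains some $e_i$ and omits some $e_l$, with $i,l\ge2$. The diagonal rotation reversing $e_i$ and $e_l$ changes the sign of that monomial, so its coefficient in a fixed vector is zero. The four vectors therefore span the fixed space.

It follows that the conditional mean is a sum of four principal minors:

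$$1+F_{11}+(\operatorname{adj}F)_{11}+\det F.$$

Finally, $F_{11}=y^\top Hw$, $\operatorname{adj}F=U_0^\top\operatorname{adj}H$, and $\det F=\det H$. ∎

**Proof of Proposition 2.** Since $\|D\|<1$, we have $\det(I+UD)>0$ and $|\theta+UD\theta|\ge1-\|D\|$. By (6) and Fubini's theorem,

$$\mathbb E\,\frac{\det(I+UH)}{\det(I+UD)}=\mathbb E_\theta\,\mathbb E_U\,\frac{\det(I+UH)}{|\theta+UD\theta|^n}.$$

Fix $\theta$, and write $D\theta=ry$ with $0\le r<1$ and $|y|=1$. The vector $w=Uy$ is uniform on $S^{n-1}$. Since $\theta$ and $w$ are unit vectors,

$$|\theta+UD\theta|=|\theta+rw|=|w+r\theta|.$$

By Lemma 3, the inner expectation is

$$\mathbb E_w\,\frac{1+y^\top Hw+w^\top(\operatorname{adj}H)y+\det H}{|w+r\theta|^n}.$$

The numerator is affine in $w$. Formula (7) with $x=-r\theta$ evaluates this expectation as

$$\frac{1-r\,y^\top H\theta-r\,\theta^\top(\operatorname{adj}H)y+\det H}{1-r^2}.$$

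Substituting $ry=D\theta$ and averaging over $\theta$ proves (10). ∎

**Proof of Theorem 2.**

*Step 1: Reduction to a Haar average.* By Theorem 1, the map $T_{-B}$ sends $\mathrm{MC}_n(A)$ to $\mathrm{MC}_n(D)$ and sends $\mathrm{MC}_n(B)$ to $U_{SO(n)}$. Hence $K(A,B)=K(D,0)$. By (3) and (5), the density of $\mathrm{MC}_n(D)$ at the sample point $T_D(U)$ is $\big(\det(I+D^\top U)/\delta(D)\big)^{n-1}$. Also, $\det(I+D^\top U)=\det(I+U^\top D)$, and $U^\top$ is uniform. Therefore

$$K(A,B)=(n-1)\Big[\Phi(D)-\tfrac12\log\det(I-D^\top D)\Big],\qquad\text{where }\Phi(D)=\mathbb E\log\det(I+UD).\tag{14}$$

*Step 2: Differentiating the ratio.* Let $q=|D\theta|^2$, so that $0\le q\le\|D\|^2<1$. For $t\in[0,1]$ and $u\in\mathbb R$, Proposition 2 and the identity $(\operatorname{adj}D)D=(\det D)I$ give

$$\mathbb E\,\frac{\det(I+uUD)}{\det(I+tUD)}=\mathbb E\,\frac{1-utq+u^{n-1}(u-t)\det D}{1-t^2q}.$$

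Differentiate in $u$ at $u=t$. The integrands are smooth and the domains of integration are compact, so

$$\frac d{dt}\Phi(tD)=\mathbb E\,\frac{t^{n-1}\det D-tq}{1-t^2q}.$$

Put $m_k=\mathbb E\,q^k$. Expanding the uniformly convergent geometric series and integrating over $t\in[0,1]$ yields

$$\Phi(D)=-\sum_{k\ge1}\frac{m_k}{2k}+\det D\sum_{k\ge0}\frac{m_k}{2k+n}.\tag{15}$$

*Step 3: Summing the series.* We use a generating function familiar from the theory of Dirichlet averages [16]. Formula (6) with $F=(I-zD^\top D)^{1/2}$ gives

$$\det(I-zD^\top D)^{-1/2}=\mathbb E(1-zq)^{-n/2}=\sum_{k\ge0}\frac{(n/2)_k}{k!}\,m_kz^k,$$

uniformly for $z\in[0,1]$. Here $(a)_k=\Gamma(a+k)/\Gamma(a)$. Euler's beta integral shows that

$$\frac{(n/2)_k}{k!}\int_0^1z^{k-1}(1-z)^{\frac n2-1}dz=\frac1k\quad(k\ge1),\qquad\frac{(n/2)_k}{k!}\int_0^1z^k(1-z)^{\frac n2-1}dz=\frac2{2k+n}\quad(k\ge0).$$

The integral in (9) thus equals

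$$\sum_{k\ge1}\frac{m_k}{k}-\det D\sum_{k\ge0}\frac{2m_k}{2k+n}=-2\Phi(D).$$

Together with (14), this proves (9). ∎

## Appendix C: Further Divergence Calculations

**Proof of Corollary 1.** (a) By (4), the quantity $\Delta(A,B)/(\delta(A)\delta(B))$ is $G$-invariant. Hence

$$\ell(A,B)=\ell(D,0)=-\frac{n-1}2\log\det(I-D^\top D),$$

and (14) reads $K(A,B)=\ell(A,B)+(n-1)\Phi(D)$.

Let $\sigma_1,\dots,\sigma_n$ be the singular values of $D$. Then $m_1=\frac1n\sum_i\sigma_i^2<1$, and the arithmetic-geometric mean inequality gives $|\det D|\le m_1^{n/2}\le m_1$. Chebyshev's association inequality gives $m_1m_k\le m_{k+1}$. Thus

$$\frac{|\det D|\,m_k}{2k+n}\le\frac{m_{k+1}}{2(k+1)}.$$

Comparing the two series in (15) term by term, we obtain

$$\mathbb E\log(1-q)=-\sum_{k\ge1}\frac{m_k}k\le\Phi(D)\le0.$$

In a basis of right singular vectors, $1-q=\sum_i\theta_i^2(1-\sigma_i^2)$. Concavity of the logarithm gives

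$$\mathbb E\log(1-q)\ge\frac1n\sum_i\log(1-\sigma_i^2)=-\frac{2\,\ell(A,B)}{n(n-1)}.$$

This proves both inequalities. If $A\ne B$, then $D\ne0$ and $\ell(A,B)>0$, which gives injectivity for $n\ge3$.

For optimality, take $B=0$ and $A=D=\kappa Q$ with $Q\in O(n)$. Now $q=\kappa^2$, and (15) becomes

$$\Phi(\kappa Q)=\tfrac12\log(1-\kappa^2)+\det Q\int_0^\kappa\frac{u^{n-1}}{1-u^2}\,du.\tag{16}$$

As $\kappa\to1$, the integral is $-\frac12\log(1-\kappa^2)+O(1)$, while $\ell=-\frac{n(n-1)}2\log(1-\kappa^2)$. The ratio $K/\ell$ therefore tends to $1$ if $\det Q=1$, and to $1-2/n$ if $\det Q=-1$.

(b) Let $D'=T_{-A}(B)$. The map $T_{-A}\circ T_B\circ T_D$ fixes $0$ and sends $-D$ to $D'$. By Lemma 2, $D'=-aDd^\top$ for some $a,d\in SO(n)$. So $D'$ and $D$ have the same singular values, and $\det D'=(-1)^n\det D$. Formula (9) gives symmetry for even $n$. For odd $n$ it gives

$$K(A,B)-K(B,A)=(n-1)\det D\int_0^1\frac{(1-z)^{n/2-1}}{\sqrt{\det(I-zD^\top D)}}\,dz.$$

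The integral is positive, and $\det D=\det(A-B)/\det(I-B^\top A)$ has the sign of $\det(A-B)$. ∎

**Proof of Corollary 2.** Insert (16), with $Q=M$, into (14). The elementary forms follow by comparing

$$\int_0^\kappa\frac{u^{n-1}}{1-u^2}\,du=\sum_{k\ge0}\frac{\kappa^{n+2k}}{n+2k}$$

with the power series of $-\frac12\log(1-\kappa^2)$ and $\operatorname{artanh}\kappa$. ∎

**Proof of Proposition 3.** Let $\pi:S^3\to SO(3)$ be the quaternion double cover. The entries of $\pi(x)$ are quadratic forms in $x$, and its diagonal entries are diagonal forms. For $P\in SO(3)$,

$$\det(I-A^\top P)=1-\operatorname{tr}(A^\top P)+\operatorname{tr}\big(P^\top\operatorname{adj}(A^\top)\big)-\det A.$$

This is a positive affine function of $P$. Hence $\det(I-A^\top\pi(x))=x^\top\Sigma x$ on $S^3$ for a positive definite matrix $\Sigma$. The map $\pi$ carries uniform measure to Haar measure. So $\mathrm{MC}_3(A)$ is the image of the density proportional to $(x^\top\Sigma x)^{-2}$, which is angular central Gaussian.

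Conversely, if $A=\operatorname{diag}(a_1,a_2,a_3)$, then $\Sigma$ is diagonal. The quaternions $1,\mathrm i,\mathrm j,\mathrm k$ map to the four diagonal rotations. Evaluating there gives

$$\Sigma\propto\operatorname{diag}(1,\gamma_2\gamma_3,\gamma_1\gamma_3,\gamma_1\gamma_2),\qquad\gamma_i=\frac{1+a_i}{1-a_i}.$$

Every positive diagonal matrix arises in this way up to scale. Any positive definite $\Sigma$ can be diagonalized by an element of $SO(4)$, which has the form $x\mapsto uxv$ for unit quaternions $u,v$. The induced map $P\mapsto\pi(u)P\pi(v)$ preserves our family by Theorem 1. ∎

**Proof of Corollary 3.** Let $\tilde A=[A\ \ 0]\in\mathbb B_n$, and let $Q$ consist of the first $p$ columns of $P\in SO(n)$. Block triangularity gives

$$\det(I_n-\tilde A^\top P)=\det(I_p-A^\top Q),\qquad\det(I_n-\tilde A^\top\tilde A)=\det(I_p-A^\top A).$$

The density of $\mathrm{MC}_n(\tilde A)$ is therefore the stated function of $Q$. Under Haar measure, $Q$ is uniform on $V_{n,p}$. Both the normalization integral and the KL integral on $V_{n,p}$ thus equal their counterparts on $SO(n)$. ∎

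**Proof of Proposition 4.** Multiply on the right by $M^\top$ and then apply $T_{-\kappa I}$. By Theorem 1, the two distributions become $\mathrm{MC}_n(0,I,s)$ and $\mathrm{MC}_n(-rI,I,t)$. The first is the law of $X_s$. By (8), the ratio of their densities at $P$ is

$$\frac{c_n(t)}{c_n(s)}\cdot\frac{\det(I+P)^{s-t}\det(I+rP)^{n-1+t}}{(1-r^2)^{n(n-1)/2}(1+r)^{nt}}.$$

The integral $c_n(s)=\mathbb E\det(I+U)^s$ is finite on the open interval $s>-1/2$, so it may be differentiated there. This gives $\mathbb E\log\det(I+X_s)=c_n'(s)/c_n(s)$. It remains to show that $\mathbb E\log\det(I+rX_s)=\Psi_s(r)$.

Let $x_1,\dots,x_m$ be the cosines of the rotation angles of $P$, so that

$$\det(I+rP)=(1+r)^\varepsilon\prod_{i=1}^m(1+2rx_i+r^2).$$

By Weyl's integration formula [17, §3.1], their joint density under Haar measure is proportional to

$$\prod_{i<k}(x_i-x_k)^2\prod_i(1-x_i)^{\varepsilon-1/2}(1+x_i)^{-1/2}.$$

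After weighting by $\det(I+P)^s$ and normalizing, this becomes

$$\frac1{m!}\Big(\det\big[p_{k-1}(x_i)\big]_{i,k=1}^m\Big)^2\prod_i\omega(x_i).$$

Expand the two determinants and integrate out all but one variable. By orthonormality, each $x_i$ has marginal density $\frac1m\sum_{k<m}p_k(x)^2\omega(x)$. Hence $\mathbb E\log\det(I+rX_s)=\Psi_s(r)$, as required. ∎
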